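# Estimating the Final Likelihood of EM over Two Gaussians Is Not Elementary

Claude

*Autonomous unpublished manuscript*

## Abstract

EM is usually restarted many times, and a run could be abandoned early if its final likelihood could be estimated from its current configuration. We prove, with no complexity assumption, that in the worst case this cannot be done in time bounded by any fixed tower of exponentials. The result concerns EM in exact arithmetic for two Gaussians with learned weights and means, and with covariances either unrestricted or fixed to the identity.

It follows from a universality theorem. For every set $S$ of integers decidable in elementary time, there are fixed rational data sets $\mathcal A,\mathcal B$ and a fixed rational start with the following property. For all large $n$, EM on $n-1$ copies of $\mathcal A$ and one copy of $\mathcal B$ ends at a high likelihood if $n\in S$ and at a low one otherwise. The dimension and the positive likelihood gap per data point depend on $S$, but not on $n$.

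## 1. Introduction

The Gaussian Mixture Model is a standard description of unlabelled data, and the EM algorithm (Dempster et al., 1977) is the standard way to fit it. No iteration lowers the likelihood, but the final value depends on the start. Users therefore restart the algorithm many times and discard all runs but one.

Zhang et al. (2008) asked whether the losing runs can be recognized early. They proposed to enclose a run in a region of the parameter space, bound the likelihood there, and stop if the bound is below the best value already found. Such a test is only a sufficient condition. It leaves open how much computation is needed to tell where a run will end. For K-Means, polynomial space suffices, and so does polynomial time when the dimension and the number of clusters are fixed.

In this paper, we show that EM is far harder to predict, already with two components. Any elementary property of an integer $n$ can determine, for large $n$, whether a fixed start succeeds on $n-1$ copies of one fixed data set plus one copy of another. Hence, for every $h$, there is a fixed dimension in which estimating the final likelihood takes more time than a tower of $h$ exponentials.

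The run does not imitate a machine step by step. It computes one enormous real number $X$ whose fractional part holds the answer. It then makes two groups of coordinates leave a plateau $X$ iterations apart. Because iterations are discrete, the run can sense whether this delay is close to an integer or to a half-integer.

This is a worst-case result in exact arithmetic. The data contain repeated points, and one weight tends to zero in the losing runs. With identity covariances the result holds on an open set of starts. With unrestricted covariances we use a symmetric start.

Section 2 gives the model and earlier work, and Section 3 states the main theorem. Section 4 encodes a computation in one number. Section 5 builds an iteration that computes and reads this number, and Section 6 realizes it by EM. Section 7 concludes.

## 2. Model and Related Works

### 2.1. Gaussian Mixture Model

A data set $D$ is a finite multiset in $\mathbb Q^d$. A configuration $\Theta=(\pi,\mu_1,\Sigma_1,\mu_2,\Sigma_2)$ has density and average log likelihood

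$$p_\Theta(x)=(1-\pi)\mathcal N(x;\mu_1,\Sigma_1)+\pi\mathcal N(x;\mu_2,\Sigma_2),\qquad \ell(\Theta)=\frac1{|D|}\sum_{x\in D}\log p_\Theta(x).$$

In the *unrestricted model*, which is that of Zhang et al. (2008), all parameters are learned. In the *identity model*, $\Sigma_1=\Sigma_2=I$.

### 2.2. EM Algorithm

The E-step computes $\tau(x)=\pi\mathcal N(x;\mu_2,\Sigma_2)/p_\Theta(x)$. The M-step replaces $\pi$ by the average of $\tau$. It gives component 2 the mean, and in the unrestricted model the covariance, of the data weighted by $\tau$. Component 1 uses the weights $1-\tau$. The values $\ell(\Theta^t)$ are nondecreasing, and we call their limit $\ell_\infty$.

Put $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$. A bound is *elementary* if it is $O(\exp_h(n))$ for some fixed $h$. A set is elementary if it is decidable in elementary time.

### 2.3. K-Means Algorithm and Other Related Works

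The closest earlier result is that of Roughgarden and Wang (2016): predicting the output of K-Means is PSPACE-complete. K-Means can take exponentially many iterations (Vattani, 2011), but only polynomially many for fixed dimension and number of clusters (Inaba et al., 1994).

For Gaussian mixtures, global likelihood maximization is NP-hard (Tosh & Dasgupta, 2018), and EM can be trapped by bad local maxima (Jin et al., 2016). Linearized population EM can need time exponential in the squared separation to leave a saddle (arXiv:2612.34252). In contrast, population EM converges quickly for a balanced mixture of two Gaussians with known covariance (Daskalakis et al., 2017).

Several of our tools are borrowed. Encoding computations by binary masks and parities follows Jones and Matiyasevich (1984). Computing with polynomial differential equations goes back to Shannon (1941). Šíma and Orponen (2003) use decreasing scales to make symmetric interactions act in one direction. Zhang et al. (2019) expand EM around a component of small weight.

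**Table 1: Main notations**

| Notation | Description |
|---|---|
| $n$, $a=1/n$ | input integer and the parameter carrying it |
| $X$ | number whose fractional part tells whether $n\in S$ |
| $P$ | polynomial potential |
| $\varepsilon,q,z,w,v$ | clock, slow variables, timers, registers, output |
| $t$, $s$ | iteration count and slow time |
| $c,C$ | positive constants independent of $n$, which may change between lines |

## 3. Universality Property

Sections 4 to 6 prove the following theorem.

**Theorem 1.** *Fix either model, an elementary set $S\subseteq\mathbb N$ and an integer $h$. There are a dimension $d$, data sets $\mathcal A,\mathcal B\subset\mathbb Q^d$, a rational configuration $\Theta^0$ and constants $\ell_0$ and $c,C>0$ with the following properties. For all large $n$, run EM from $\Theta^0$ on the union $D_n$ of $n-1$ copies of $\mathcal A$ and one copy of $\mathcal B$. Then:*

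1. *All covariance eigenvalues stay in $[1/C,C]$.*
2. *If $n\notin S$ then $\ell_\infty=\ell_0$. If $n\in S$ then $\ell_\infty\ge\ell_0+c$.*
3. *In both cases, $|\ell(\Theta^t)-\ell_0|\le C2^{-t}$ for $t\le\exp_h(n)$.*

*In the identity model, $\Theta^0$ can be any point of a nonempty open set independent of $n$.*

By part 3, a winning run can appear to converge geometrically for a tower of iterations before it improves.

**Corollary 1.** *For either model and every $h$, there are $d$ and $c>0$ such that the following holds for rational inputs in dimension $d$, even if the run is promised not to degenerate to a singular covariance. No algorithm with running time $\exp_h(\text{input length})$ can*

1. *estimate $\ell_\infty$ within $c$, given $D$ and $\Theta^0$; or*
2. *given also a threshold $\ell^*$, prune every run with $\ell_\infty\le\ell^*-c$ and no run with $\ell_\infty>\ell^*$.*

**Proof:** By the time hierarchy theorem (Hartmanis & Stearns, 1965), some elementary $S$ cannot be decided in time $\exp_{h+1}(n)$ on input $n$. The instance in Theorem 1 has length $O(n)$. Take $c$ to be a third of its gap, and take a rational $\ell^*$ near the middle of the gap. Either algorithm would decide $S$ too quickly, apart from finitely many inputs that can be tabulated. □

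## 4. Encoding a Computation in One Number

A *chain* is a triangular system

$$\frac{d\bar\eta_i}{d\lambda}=F_i(\bar\eta_1,\dots,\bar\eta_i;a),\qquad \bar\eta_i(0)=0,\qquad 1\le i\le m.$$

Each $F_i$ is a polynomial with rational coefficients that is affine in $a$. For $a=1/n$, the solution must exist on $[0,1]$ and have an elementary bound in $n$.

**Theorem 2.** *For every elementary $S$ there is a chain such that $X=\bar\eta_m(1)$ tends to infinity with $n$, and the distance from $X-\frac12\mathbf 1_S(n)$ to $\mathbb Z$ tends to zero.*

**Lemma 1.** *There are finitely many positive integers $e_\sigma$ and an integer $e\ge n$, each given by a fixed expression in $n$, integer constants, $+,-,\times$ and $2^x$, with this property: the coefficient of $Z^e$ in $1/(1+\sum_\sigma Z^{e_\sigma})$ is odd exactly when $n\in S$.*

**Proof:** Write $K(Z)=\sum_\sigma Z^{e_\sigma}$. Modulo 2,

$$\frac1{1+K}\equiv\prod_{t\ge0}(1+K^{2^t})\equiv\prod_{t\ge0}\bigl(1+K(Z^{2^t})\bigr).$$

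So the coefficient has the parity of the number of solutions of

$$\sum_\sigma e_\sigma x_\sigma=e\tag{1}$$

in nonnegative integers with pairwise disjoint binary supports.

Take a one-tape machine for $S$ that starts in cell 2 and never moves left of it. The digits of $n$ begin in cell 3, least significant first, with zeros written as blanks. Cell $n+3$ holds an end marker. On acceptance the machine erases the tape and its head disappears. Otherwise the head remains forever.

View the machine as a cellular automaton with alphabet $\Gamma$, blank $0$, and rule $\mathsf r:\Gamma^3\to\Gamma$, where $\mathsf r(0,0,0)=0$. Choose $W$, a fixed tower in $n$, so large that only cells $2,\dots,W-3$ are used and accepting computations end before step $W$. Concatenate the rows of length $W$ into one sequence $(g_t)$. Then

$$g_{t+W+1}=\mathsf r(g_t,g_{t+1},g_{t+2}),$$

and $n\in S$ exactly when $g_t=0$ for all $t\ge W^2$. For a symbol $b\neq0$ let $I_b=\sum_{t\le W,\ g_t=b}2^t$. Each $I_b$ is one of $0,4,8n,2^{n+3}$.

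Index the unknowns by $\sigma\in\Gamma^3$. Put $Y_{b,i}=\sum_{\sigma_i=b}x_\sigma$ for $i=1,2,3$, and $Y_{b,4}=\sum_{\mathsf r(\sigma)=b}x_\sigma$. For all $b\ne0$, impose

$$Y_{b,1}=2Y_{b,2},\quad Y_{b,2}=2Y_{b,3},\quad Y_{b,1}=I_b+2^{W+1}Y_{b,4},\quad \sum_\sigma x_\sigma=2^{W^2}-1.$$

With disjoint supports, the last equation assigns a triple to every position below $W^2$. Assign the blank triple to later positions. The first two families make these triples the consecutive windows of one sequence, and the third makes that sequence $(g_t)$. There is thus exactly one solution if $n\in S$, and none otherwise.

Number the equations $0,\dots,j$, with the sum equation last. Multiply equation $i$ by $Q^i$, where $Q=2^{W^2+W+6}$, and add them to define (1). The first $j$ equations have coefficients and constants of size at most $2^{W+2}$. Hence $e_\sigma\ge Q^j/2$ and $Q^j\le e\le2^{W^2}Q^j$.

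Any solution of (1) therefore has $\sum x_\sigma\le2^{W^2+1}$. Its residual in each of the first $j$ equations is smaller than $Q$ in size. Successive reduction modulo $Q$ shows that all residuals vanish. □

**Proof for Theorem 2:** Let there be $J$ indices $\sigma$. The coefficients $c_i$ of the series in Lemma 1 satisfy $|c_i|\le J^i$. With $B=2^{(J+1)(e+1)}$, put

$$X=\frac{B^e}{2(1+\sum_\sigma B^{-e_\sigma})}=\frac12\sum_{i\ge0}c_iB^{e-i}.$$

The terms with $i<e$ are integers, and those with $i>e$ have total size at most $2^{-e}$. So $X$ has the required properties.

Begin the chain with $\lambda$, $\lambda/(1+\lambda)$, $\log(1+\lambda)$ and the solution of $\eta'=(1-a)(1+\eta)^2$. The last two equal $\log2$ and $n-1$ at $\lambda=1$. If $\phi$ is a rational polynomial in the members built so far, we may append:

- $\eta=\lambda\phi$;
- $\eta=\exp(\lambda\phi)-1$, which satisfies $\eta'=(1+\eta)(\lambda\phi)'$;
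- if $\phi\ge0$, $\eta=(1+\lambda\phi)^{-1}-1$, which satisfies $\eta'=-(1+\eta)^2(\lambda\phi)'$.

By the chain rule, the system stays triangular and affine in $a$. A fixed number of these operations produces $X$ at $\lambda=1$. The only division needed has $\phi$ equal to a sum of exponentials. □

## 5. Simulation by a Polynomial Potential

Section 6 will reduce EM to an iteration on $u=(\varepsilon,q,z,w,v)$ of the form

$$u_j(t+1)=f_j\!\left(u_j+\frac{V_j(u_j)\,\partial_jP(u)}{1+\delta P(u)}\right)+\chi_j(t).\tag{2}$$

Here $\delta>0$, the functions $f_j,V_j$ are analytic, $f_j'>0$, $V_j>0$, and $\chi_j$ is an error. We call (2) *admissible of order $M$* if:

- All timers $z_j$ share one function $V_j$ and one map $f_T(z)=z+c_0z^2+O(z^3)$, with $c_0>0$ rational. This map has a first positive fixed point $z_*$, and $f_T'(z_*)<1$.
- The output has $f_v(v)=v+c_1v^3+O(v^4)$ with $c_1>0$.
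- Every other variable has $f_j(u)=u+O(u^M)$.
- All variables except $v$ have the same value $V_j(0)=\kappa$.

**Theorem 3.** *Given $f_T$, an elementary $S$ and $h$, there are $M$ and a rational polynomial $P(u;a)$, affine in $a$ and with no terms of degree below 3 in $u$, such that the following holds. Take any admissible iteration of order $M$ with this $f_T$, and any $v_*>0$ that is small enough in terms of $f_v$. There are $\chi_0>0$ and a nonempty open set $\mathcal U$, as close to $0$ as desired, with the following property.*

*Let $n$ be large, $a=1/n$ and $u(0)\in\mathcal U$. Suppose $|\chi_j(t)|\le\chi_02^{-t}$ until $|v|$ first reaches $v_*$. Then this happens at a finite time $t_*\ge\exp_h(n)$, with $|v(t_*)|\le2v_*$, and $v(t_*)>0$ exactly when $n\in S$.*

Throughout this section, $o(1)$ refers to $n\to\infty$, and a superscript $+$ marks the next iterate.

### 5.1. Phase of a Timer

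There is an increasing homeomorphism $\Phi:(0,z_*)\to\mathbb R$, the Fatou coordinate (Milnor, 2006, §10), with

$$\Phi(f_T(z))=\Phi(z)+1,\qquad \Phi(z)+\frac1{c_0z}-c'\log z\to0\quad(z\downarrow0).\tag{3}$$

Indeed, for a suitable real $c'$, the function $\Phi_0=-1/(c_0z)+c'\log z$ solves the first equation up to $O(z^2)$, and $\Phi=\lim_t(\Phi_0\circ f_T^{-t}+t)$.

We also have, uniformly in $t$,

$$(f_T^t)'(z)\le Cz^{-2}\qquad(0<z\le z_*+c).\tag{4}$$

Near zero, $f_T'(z)=(f_T(z)/z)^2(1+O(z^2))$, and the sum of $z^2$ over that part of an orbit is bounded. Near $z_*$ the map contracts, and an orbit spends a bounded time in between. This proves (4).

Let $\mathrm{sq}$ have period 1 and equal $-1$ on $[0,\frac12)$ and $+1$ on $[\frac12,1)$. For an integer $k$, define

$$g(\varphi)=\int_0^{z_*}\mathrm{sq}(\Phi(z)-\varphi)\,d(z^k).$$

If three orbits satisfy $\Phi(z_i(t))=t+\varphi+i/2$ for $i=0,1,2$, then

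$$\sum_{t\in\mathbb Z}\bigl(z_0(t)^k-2z_1(t)^k+z_2(t)^k\bigr)=g(\varphi).\tag{5}$$

**Lemma 2.** *The function $g$ is continuous and $g(\varphi+\frac12)=-g(\varphi)$. There are integers $k\ge40$ and $R$ with $\min_\varphi\sum_{l=1}^Rg(\varphi+l/R)^2>0$.*

**Proof:** The first statement is clear from the definition. If $g(0)$ vanished for every $k\ge40$, the Weierstrass theorem would give $z^{39}\mathrm{sq}(\Phi(z))=0$ almost everywhere, which is false. So for some $k\ge40$, $g$ is nonzero on an interval. Take $1/R$ smaller than its length. □

### 5.2. The Potential

Fix the chain of Theorem 2. Enlarge $h$ so that, for large $n$, $\exp_h(n)$ bounds $|\eta|$, $|F|$ and the exponential of the Lipschitz constant of $F$ in the unit neighbourhood of the curve $\bar\eta$.

Let $y=(\alpha_1,\dots,\alpha_{h+2},\gamma,\beta,\eta_1,\dots,\eta_m)\in\mathbb R^r$. Define a triangular field $y'=G(y)$ by

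$$\begin{aligned}
\alpha_i'&=-\alpha_1\cdots\alpha_{i-1}\alpha_i^2, &\qquad \gamma'&=-\gamma\bigl((1-\gamma)^2+a-\alpha_{h+2}\bigr),\\
\beta'&=\beta(1-\beta-2\gamma), & \eta'&=-\gamma\eta+\beta(1-\beta)F(\eta;a).
\end{aligned}$$

The $\alpha_i$ keep $\gamma$ large for a very long time, during which all initial errors are erased. After $\gamma$ switches off, $\beta$ sweeps from 0 to 1 and runs the chain.

Timers are indexed by $j=(\iota,l,i)\in\{0,1\}\times\{1,\dots,R\}\times\{0,1,2\}$. Put

$$\omega_j=\iota X+\frac lR+\frac i2,\qquad H_j(y)=\beta(1-\beta)\Bigl(\iota F_m(\eta;a)+\frac lR+\frac i2\Bigr),$$

$$U_{\iota,l}=z_{\iota,l,0}^k-2z_{\iota,l,1}^k+z_{\iota,l,2}^k.$$

For an integer $b\ge r+2$, set $N=20b$, $p=8N$ and $M=20N$. Substitute $y_i=q_i/\varepsilon^{i+1}$ in

$$\begin{aligned}
P={}&-\frac{20\,\varepsilon^{N+2}}{N+2}+\sum_{i=1}^r\varepsilon^{N+2i+2}\int_0^{y_i}\bigl(G_i-20(i+1)y_i\bigr)\,dy_i\\
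&+\varepsilon^N\sum_j\Bigl(-40p\,\gamma\,(z_j-\varepsilon^p)^2+\frac{c_0}3H_jz_j^3\Bigr)\\
&+\varepsilon^b\sum_{l=1}^Rw_l\,(U_{1,l}-vU_{0,l})-\varepsilon^{N-1}\Bigl(v^2+\sum_lw_l^2\Bigr).
\end{aligned}\tag{6}$$

Fix $b$ so large that $P$ is a polynomial in $u$ divisible by $\varepsilon^3$. It is rational and affine in $a$.

### 5.3. The Slow Phase

Choose $\vartheta>0$ so that each of the finitely many polynomials in $y$ occurring below is $O(\varepsilon^{-1/2})$ when $|y|\le\varepsilon^{-\vartheta}$. The *slow phase* lasts as long as

$$0<\varepsilon\le\varepsilon_0,\qquad |y|\le\varepsilon^{-\vartheta},\qquad \varepsilon^p\le z_j\le\varepsilon^b,\qquad |w_l|,|v|\le\varepsilon^N.\tag{7}$$

The set $\mathcal U$ is defined by $\varepsilon_0/2<\varepsilon<\varepsilon_0$, $1<z_j/\varepsilon^p<1.5$ and $|w_l|,|v|<\varepsilon^N$, with $y$ in a small ball around the point $\alpha_i=1$, $\gamma=2$, $\beta=\beta_0$, $\eta=0$. We choose $\beta_0>0$ small, then the ball, and then $\varepsilon_0$. Let $\chi_0=(\varepsilon_0/2)^M$.

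Slow time $s$ starts at 0 and advances by $\Delta s=\kappa\varepsilon^N/(1+\delta P)$ per step. We interpolate linearly in $s$, and round slow times to steps when needed.

**Lemma 3.** *During the slow phase,*

$$\varepsilon(s)=\varepsilon(0)\exp(-20s+O(1)),\qquad y'=G(y)+O(\sqrt\varepsilon),$$

*with constants independent of $\varepsilon_0$ and $n$. Each step preserves the bounds on $\varepsilon,w_l,v$ in (7).*

**Proof:** Inductively $\varepsilon^+\ge2^{-1/M}\varepsilon$, so $|\chi_j|\le\varepsilon^M$. Differentiating (6) gives

$$\partial_\varepsilon P=-20\varepsilon^{N+1}(1+O(\varepsilon)),\qquad \partial_{q_i}P=\varepsilon^{N+i+1}\bigl(G_i-20(i+1)y_i+O(\varepsilon)\bigr).$$

In the second formula, terms of index below $i$ do not contain $q_i$. Terms of index above $i$ carry an extra factor $\varepsilon^2$. So do the timer terms, since $z_j^2\le\varepsilon^{2r+4}$.

Replacing $V_j$ by $\kappa$ costs a relative error $O(\varepsilon)$, and replacing $f_j$ by the identity costs $O(\varepsilon^M)$. Thus $\varepsilon^+=\varepsilon(1-20\Delta s(1+O(\varepsilon)))$. In $y_i^+=q_i^+/(\varepsilon^+)^{i+1}$ the terms $20(i+1)y_i$ cancel. This proves both formulas.

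Finally, $U_{\iota,l}=O(\varepsilon^{2N})$ because $k\ge40$. Hence

$$|w_l^+|,\ |v^+|\le\varepsilon^N(1-c\varepsilon^{N-1})+O(\varepsilon^{2N})\le(\varepsilon^+)^N.\qquad\square$$

Let $s_1$ be the first time at which $\gamma=3/4$, and put $s_2=5s_1/4$. Call a quantity *negligible* if it is $O(\exp(-cs_1))$.

**Lemma 4.** *For large $n$, the following hold as long as the slow phase lasts.*

1. *We have $s_1\ge\exp_h(n)$, and the phase cannot last forever without reaching $s_1$. Before $s_1$, $3/4\le\gamma\le3$. After it, $|\gamma|\le C\exp(-(s-s_1)/32)$.*
2. *The variables $\beta,\eta$ are $O(\exp(-s/2))$ on $[0,s_1]$ and negligible on $[s_1,s_2]$.*
3. *Let $\lambda'=\lambda(1-\lambda)$ and $\lambda(s_2)=\beta(s_2)$. On $[s_2,9s_1]$, both $\beta-\lambda$ and $\eta-\bar\eta(\lambda)$ are negligible. For $s\ge7.5s_1$, so is $1-\lambda$.*

*In particular, the bound on $y$ in (7) does not fail before $9s_1$.*

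**Proof:** The error in Lemma 3 is $O(\sqrt{\varepsilon_0}\exp(-10s))$.

(1) Write $A_i=1/\alpha_i$. The exact field conserves $A_1-s$ and $A_{i+1}-\log A_i$. While $1/2\le A_i\le2+s$, the error changes these quantities by $O(\sqrt{\varepsilon_0})$ in total. They therefore stay close to 1, which in turn preserves the bounds on $A_i$. It follows that $\alpha_{h+2}\to0$, and that $\alpha_{h+2}>2/n$ up to time $\exp_h(n)$.

At $\gamma=3$ we have $\gamma'<0$. At $\gamma=1$ we have $\gamma'>0$ while $\alpha_{h+2}>2a$, since the error is below $\alpha_{h+2}/2$. Eventually $\alpha_{h+2}<a/2$, which forces $\gamma$ down to $3/4$. Slow time cannot stay bounded in an endless slow phase, because $\Delta s$ would then be bounded below.

After $s_1$ we have $\alpha_{h+2}\le1/32$. The factor multiplying $-\gamma$ is then at least $1/32$, which gives the decay.

(2) Up to $s_1$, the rate $1-\beta-2\gamma$ lies in $[-6,-1/2]$. The error divided by $\beta$ has a small integral, so

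$$\tfrac14\beta_0\exp(-6s)\le\beta\le4\beta_0\exp(-s/2).$$

Since $\gamma\ge3/4$ and $\beta_0$ is small, the equation for $\eta$ gives $|\eta|\le\exp(-s/2)$.

After $s_1$, write $(1/\beta)'=1-(1+\epsilon_1(s))/\beta$, where $\epsilon_1$ is $-2\gamma$ plus the error divided by $\beta$. By variation of constants, $\beta$ stays within a factor $\exp\int|\epsilon_1|$ of the logistic curve with the same initial value. This integral is $O(1)$ from $s_1$ onwards and negligible from $s_2$ onwards. Thus

$$c\exp(-6s_1)\le\beta\le C\exp(-s_1/4)\qquad\text{on }[s_1,s_2].$$

Integrating the equation for $\eta$ completes (2).

(3) The same comparison proves the claims on $\beta$ and $\lambda$. While $\eta$ is within distance 1 of $\bar\eta(\lambda)$, we have $\eta'=\lambda'F(\eta)$ up to a negligible error, because $|\eta|,|F|\le s_1$. As $\int\lambda'\le1$, Gronwall's inequality magnifies errors by at most a polynomial in $s_1$. This proves (3).

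Finally, $y$ is bounded before $s_2$ by a constant independent of $\varepsilon_0$. Afterwards it is $O(s_1)$, while $\varepsilon\le\exp(-s_1)$. □

**Lemma 5.** *For large $n$, the slow phase ends at a time $s_3=8s_1+O(1)$, when a timer exceeds $\varepsilon^b$. At that step, for some real $\varphi$ and all $j$,*

$$z_j=(1+o(1))\varepsilon^b,\qquad \Phi(z_j)=\varphi+\omega_j+o(1).$$

**Proof:** For a timer put $\rho=z/\varepsilon^p$ and $\zeta=1/(c_0z)$. The second line of (6) moves it to

$$\tilde z=z\Bigl(1+\Delta s\,\frac{V(z)}\kappa\bigl(-80p\gamma(1-1/\rho)+H/\zeta\bigr)\Bigr).\tag{8}$$

The map $f_T$ then sends $\tilde\zeta$ to $\tilde\zeta-1$ plus an analytic function of $\tilde z$ vanishing at 0.

There are two further perturbations. The error $\chi$ changes $\zeta$ by $O(\varepsilon^{M-2p})$. The third line of (6) changes $z$ by $O(\varepsilon^{b+N}z^{k-1})$, and hence $\zeta$ by $O(\varepsilon^{b+N})$. Both changes in $\zeta$ are $O(\sqrt\varepsilon\,\Delta s)$.

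*Duration.* Since $f_T(z)\ge z$,

$$\rho^+/\rho\ge1+20p\,\Delta s\bigl(1-4\gamma(1-1/\rho)+O(\sqrt\varepsilon)\bigr),$$

with equality up to the stated error when $\rho\le2$. The bracket is positive for $1\le\rho\le1.05$, so $\rho\ge1$ persists. Before $s_1$ the bracket is negative on $[1.55,1.6]$, so $\rho\le1.6$. Thus $\zeta(s_1)$ has order $\exp(160Ns_1)$.

After $s_1$ we have

$$\zeta^+=(1+O(|\gamma|\Delta s))\zeta-1+O(\sqrt\varepsilon).$$

The products of the first factors stay between positive constants. After division by these products, $\zeta$ decreases by an amount in $[c,C]$ at each step. So a timer exceeds $\varepsilon^b$ within $C\zeta(s_1)$ steps, while $z=O(1/\zeta(s_1))$ for the first $c\zeta(s_1)$ steps.

Reaching slow time $s\ge1$ takes order $\exp(20Ns)$ steps. In those first steps we therefore have $z=O(\varepsilon^N)$, which is below $\varepsilon^b$. Together with Lemmas 3 and 4, this gives $s_3=8s_1+O(1)$. The steady decrease also shows that $\sum z^2$ over the steps after $s_1$ is negligible.

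*Differences.* Differentiate the update (8), followed by $f_T$, with respect to $\zeta$ and $H$. By the mean value theorem, $\Omega=\zeta_j-\zeta_{j'}$ satisfies

$$\begin{aligned}
\Omega^+={}&\Bigl(1+80p\gamma(1-2/\rho)\Delta s+O(\sqrt\varepsilon\,\Delta s+z^2)\Bigr)\Omega\\
&-(1+O(\sqrt\varepsilon))(H_j-H_{j'})\Delta s+O(\sqrt\varepsilon\,\Delta s),
\end{aligned}$$

where $\rho$ and $z$ lie between their values for the two timers.

Before $s_1$, we have $1-2/\rho\le-1/4$, so the multiplier is at most $1-\Delta s$. Also $H_j=O(\exp(-s/2))$. Hence $\Omega(s_1)$ is negligible. On $[s_1,s_2]$ the multipliers have bounded products and $H_j$ is negligible, so $\Omega(s_2)$ is negligible.

On $[s_2,s_3]$, all products of multipliers differ negligibly from 1. By Lemma 4, $H_j=O(s_1)$ there, and up to negligible errors

$$\sum H_j\Delta s=\int_0^1\Bigl(\iota F_m(\bar\eta(\lambda))+\frac lR+\frac i2\Bigr)d\lambda=\omega_j.$$

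So $\Omega(s_3)=\omega_{j'}-\omega_j+o(1)$. This is $O(s_1)$, which is $o(\varepsilon^{-b})$, so all ratios $z_j/z_{j'}$ tend to 1. Formula (3) finishes the proof. □

### 5.4. Proof for Theorem 3

Let $\varepsilon_*$ be the clock value at the end of the slow phase. We follow the next $T=\lceil\varepsilon_*^{-5b}\rceil$ steps, stopping when $|v|\ge v_*$. Let $\bar z_j$ be the free $f_T$-orbits starting from the values in Lemma 5.

*Stability.* Suppose that so far

$$\varepsilon_*/2\le\varepsilon\le2\varepsilon_*,\qquad |y|\le\varepsilon_*^{-\vartheta},\qquad \varepsilon_*^b/2\le z_j\le z_*+c,\qquad |w_l|\le\varepsilon_*^{b/2}.\tag{9}$$

At each step, a timer is perturbed by

$$O(\varepsilon_*^{N-1})+O(\varepsilon_*^{3b/2}z_j^{k-1}).$$

The second term is the reaction of the registers. By (4), it changes any later value of the timer by $O(\varepsilon_*^{3b/2}z_j^{k-3})$.

Near zero, the timer still gains at least $cz_j^2$ per step, and it then reaches a contracting neighbourhood of $z_*$ in bounded time. So $\sum z_j^{k-3}=O(1)$ before it arrives there. Telescoping, and using contraction afterwards, gives

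$$|z_j-\bar z_j|=O(\varepsilon_*^{3b/2}).$$

Put $T_0=\lceil\varepsilon_*^{-5b/4}\rceil$. Over the first $T_0$ steps these deviations sum to $o(1)$. Along the free orbits, $\sum_t|U_{\iota,l}|$ is at most the variation of $z^k$ on $[0,z_*]$. So $\sum_{t\le T_0}|U_{\iota,l}|=O(1)$ for the actual timers too.

All timers reach the contracting neighbourhood within $O(\varepsilon_*^{-b})$ steps. After $T_0$, therefore,

$$U_{\iota,l}=O(\varepsilon_*^b\,\bar w+\varepsilon_*^{N-1}),\tag{10}$$

where $\bar w$ is the largest register size so far. We first treat the steps up to $T_0$, and return to the later ones at the end.

Up to $T_0$, the third line of (6) gives $w_l=O(\varepsilon_*^b)$. The clock changes by $O(\varepsilon_*^{2b-1}+T\varepsilon_*^{N-2})=o(\varepsilon_*)$. Each $q_i$ changes by $O(T\varepsilon_*^{N-r-2})=o(\varepsilon_*^{r+1})$. Thus (9) persists. The total forcing of $v$ is $O(\varepsilon_*^{2b})$, and its cubic term contributes $O(T_0\varepsilon_*^{6b})$, so $v=O(\varepsilon_*^{2b})$.

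*Reading the delay.* The timers with $\iota=1$ lead those with $\iota=0$ by $X+O(1)$ steps, and $X\to\infty$. Split time at the first step where $\Phi(\bar z_{0,1,0})\ge-X/2$. Up to $o(1)$, all of $\sum|U_{1,l}|$ lies before this step and all of $\sum|U_{0,l}|$ lies after it.

The $o(1)$ phase errors in Lemma 5 change the sums (5) by $o(1)$, because $d(z^k)$ has no atoms. So from the split until $T_0$,

$$w_l=\kappa\varepsilon_*^b\bigl(g(\varphi+X+l/R)+o(1)\bigr),$$

and at step $T_0$,

$$v=-\kappa V_v(0)\,\varepsilon_*^{2b}\Bigl(\sum_{l=1}^Rg(\varphi+X+l/R)\,g(\varphi+l/R)+o(1)\Bigr).\tag{11}$$

By Theorem 2 and Lemma 2, $|v|\ge c\varepsilon_*^{2b}$, and $v>0$ exactly when $n\in S$.

*Amplification.* The output needs $O(\varepsilon_*^{-4b})$ further steps to grow. With (6) alone, the reaction (10) could make the registers grow sooner. We therefore complete the potential with a term that damps each register once all timers have fired:

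$$P_{\rm stop}=-\varepsilon^{b'}z_{0,1,0}^k\sum_lw_l^2,\qquad b'=\lceil3b/2\rceil.\tag{12}$$

The polynomial of Theorem 3 is the sum of (6) and (12). The estimates above remain valid, for the following reasons.

- In the slow phase, (12) contributes $O(\varepsilon^{3N})$ to the updates of $\varepsilon$ and $w_l$, and $O(\varepsilon^{2N})$ to that of $\zeta$. These are within the stated errors.
- Under (9), its force on a timer is $O(\varepsilon_*^{b'+b}z^{k-1})$, which is within the stated bound.
- Up to $T_0$, it changes $w_l$ by $O(T_0\varepsilon_*^{b'+b})=o(\varepsilon_*^b)$ and the clock by $o(\varepsilon_*)$.

After $T_0$, put $W_t=\max_l|w_l|$ and $Z_t=\max_j|z_j-z_*|$. Under (9), contraction at $z_*$ and (12) give

$$\begin{aligned}
Z_{t+1}&\le(1-c)Z_t+C\varepsilon_*^bW_t+C\varepsilon_*^{N-1},\\
W_{t+1}&\le(1-c\varepsilon_*^{b'})W_t+C\varepsilon_*^bZ_t+C\varepsilon_*^{N-1}.
\end{aligned}$$

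Initially $W=O(\varepsilon_*^b)$ and $Z=O(\varepsilon_*^{3b/2})$. Sum both inequalities over at most $T$ steps. Since $b'<2b$, we obtain

$$\sum W_t=O(\varepsilon_*^{b-b'}),\qquad \sum Z_t=O(\varepsilon_*^{2b-b'})=o(1),\qquad \max W_t=O(\varepsilon_*^b).$$

The clock again changes by $O(\varepsilon_*^{2b-1}+T\varepsilon_*^{N-2})$, and the estimate for $q_i$ is unchanged. So (9) persists for all $T$ steps.

As $U_{0,l}=O(Z_t)$, the remaining perturbations of $v$ have total size $o(\varepsilon_*^{2b})$. For $0<|v|\le v_*$ we have $1+cv^2\le f_v(v)/v\le3/2$. Hence $v$ keeps the sign in (11) and reaches a size in $[v_*,2v_*]$ within $O(\varepsilon_*^{-4b})=o(T)$ steps. Finally, $t_*\ge s_1\ge\exp_h(n)$, because $\Delta s\le1$. □

## 6. Construction of the Data Sets

### 6.1. One Coordinate

Put $\xi=x$ in the identity model and $\xi=x^2-1$ in the unrestricted model. Let $\psi_G(\theta)=\log\mathbb E\exp(\theta\xi)$ under $\mathcal N(0,1)$. Tilting $\mathcal N(0,1)$ by $\exp(\theta\xi-\psi_G(\theta))$ gives $\mathcal N(\theta,1)$ in the first case and $\mathcal N(0,1/(1-2\theta))$ in the second. Under the tilted law, $\xi$ has mean $\psi_G'(\theta)$.

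For a finitely supported law $\nu$ under which $\xi$ has mean zero and positive variance, define

$$\psi(\theta)=\log\mathbb E_\nu\exp(\theta\xi),\qquad u=\psi'(\theta),\qquad f=\psi'\circ(\psi_G')^{-1},\qquad \Lambda(u)=\psi(\theta)-\psi_G(\theta).$$

**Lemma 6.** *For every $M$ there is a finite set of nonzero rationals with the following property. Every rational polynomial of degree at most $M$ that vanishes at 0 and is close enough to the identity is the order-$M$ Taylor polynomial of $f$, for some law $\nu$ on this set with rational masses. In the unrestricted model, $\nu$ can be taken symmetric.*

**Proof:** Given $\mathbb E\xi=0$, the Taylor coefficients of $f$ and the moments of $\xi$ up to order $M+1$ determine each other by rational polynomials. The Gaussian moments give the identity.

The Gaussian moment vector is interior to the convex hull of the curve $(\xi,\dots,\xi^{M+1})$, since a nonzero polynomial that is nonnegative on the curve has positive Gaussian mean. It is thus interior to the hull of finitely many points of the curve, which can be moved to nonzero rational $x$. A rational point of this polytope is a rational convex combination of those points. For symmetry, divide each mass equally between $x$ and $-x$. □

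Apply the lemma with $M=5$. Take a small rational $c_2>0$ and then a small rational $\varrho>0$. We obtain laws for the timers, the output, and one extra *anchor* variable $u_0$, with

$$\begin{aligned}
f_T(u)&=u+c_2u^2(\varrho-u)+O(u^6),\\
f_v(u)&=u+c_2u^3(2\varrho-u)(u+\varrho)+O(u^6),\\
f_0(u)&=u-c_2u(u-2\varrho)(u-3\varrho)+O(u^6).
\end{aligned}$$

The remainders are uniform in $\varrho$, since the support is fixed. Hence $f_T$ is as required in Section 5. The fixed points of $f_v$ adjacent to 0 are attracting points $v_-\approx-\varrho$ and $v_+\approx2\varrho$. The map $f_0$ has an attracting fixed point $u_*\approx3\varrho$.

We have $\Lambda'(u)=(u-f^{-1}(u))/\psi''(\theta)$. For $|u|\le4\varrho$ and $\varrho\to0$, this is asymptotic to $(f(u)-u)/\psi_G''(0)$. Integrating, and omitting the common factor $c_2/\psi_G''(0)$, gives

$$\Lambda_v(v_+)\sim\tfrac{56}{15}\varrho^6,\qquad \Lambda_v(v_-)\sim\tfrac2{15}\varrho^6,\qquad \Lambda_0(u_*)\sim-\tfrac94\varrho^4.$$

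Also $\Lambda_v$ decreases on $[v_-,0]$. Take $v_*$ small and put $I_-=[v_--v_*,2v_*]$. We can then choose small closed intervals $I_+$ around $v_+$ and $I_0$ around $u_*$, each mapped into its own interior, and a rational square $\varsigma>0$, such that

$$\max_{I_-}\Lambda_v+\varsigma\max_{I_0}\Lambda_0<0<\min_{I_+}\Lambda_v+\varsigma\min_{I_0}\Lambda_0.\tag{13}$$

### 6.2. The Data

Take $M$ and $P$ from Theorem 3. For the clock, slow variables and registers, use a law from Lemma 6 with $f(u)=u+O(u^M)$.

For each variable $j$, including the anchor, take $L_j$ independent coordinates $x_{j,1},\dots,x_{j,L_j}$ with law $\nu_j$. Every $L_j$ is a perfect square at least $\deg P$. All are equal except $L_v$ and $L_0=\varsigma L_v$, which we choose below.

Obtain $\hat P(x;a)$ from $P$ by replacing each power $u_j^i$ by the average of all products of $i$ distinct statistics among $\xi_{j,1},\dots,\xi_{j,L_j}$. For a rational $\delta>0$ with $\delta|\hat P|\le1/2$ for all $a\in[0,1]$, define

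$$\mathbb P_a=(1+\delta\hat P(x;a))\prod_j\nu_j^{\otimes L_j}.$$

Since $P$ has no terms of degree below 3, this is a probability law. Under it, each $\xi_{j,i}$ has mean zero, and the second moments of $x$ do not depend on $a$.

In the unrestricted model, a data point is the whole vector $(x_{j,i})$. In the identity model, it has one coordinate $L_j^{-1/2}\sum_ix_{j,i}$ for each $j$.

Let $\mathcal A$ and $\mathcal B$ be multisets of equal size with empirical laws given by $\mathbb P_0$ and $\mathbb P_1$. As $P$ is affine in $a$, the data set $D_n$ has the law given by $\mathbb P_{1/n}$. Let $\ell_0$ be the average log likelihood of $\mathcal N(0,I)$, which does not depend on $n$.

In the unrestricted model, we start with zero means and diagonal covariances that are constant on each block $j$. EM preserves this form, because the data are invariant under coordinate sign changes and permutations within blocks. In the identity model, write the $j$th coordinate of $\mu_2$ as $\sqrt{L_j}\,\theta_j$.

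In both models, the density of component 2 relative to $\mathcal N(0,I)$ is

$$\mathcal R(x)=\exp\sum_j\Bigl(\theta_j\sum_i\xi_{j,i}-L_j\psi_G(\theta_j)\Bigr).$$

Independence under the product law gives

$$\mathcal G(u):=\mathbb E_a\mathcal R=(1+\delta P(u))\exp\sum_jL_j\Lambda_j(u_j).\tag{14}$$

Each M-step puts $\psi_G'(\theta_j)$ in the convex hull of the values of $\xi$ under $\nu_j$. So $\theta_j$ stays in a compact interval depending only on $\nu_j$. The same holds for component 1. In the unrestricted model every variance lies between the smallest and largest value of $x^2$, which proves part 1 of Theorem 1.

The terms of (14) other than the output and the anchor are therefore bounded independently of $L_v$ and $\delta$. By (13), we can take $L_v$ so large that, whenever $u_0\in I_0$,

$$\mathcal G\le\tfrac14\ \text{ for }v\in I_-,\qquad \mathcal G\ge4\ \text{ for }v\in I_+.\tag{15}$$

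**Lemma 7.** *Suppose $\pi$ is small and the parameters of component 1 are within $O(\pi)$ of $\mathcal N(0,I)$. Then one EM step satisfies (2) with $\chi_j=O(\pi)$, and this iteration is admissible. Moreover,*

$$\pi^+=\pi\,\mathcal G(u)(1+O(\pi)),\qquad \ell=\ell_0+\pi(\mathcal G(u)-1)+O(\pi^2).$$

*The anchor satisfies $u_0^+=f_0(u_0)+O(\pi)$, and the new component 1 is within $O(\pi^+)$ of $\mathcal N(0,I)$.*

**Proof:** On the finite support, $\tau(x)=\pi\mathcal R(x)(1+O(\pi))$. This gives the formula for $\pi^+$. The M-step matches the weighted block average of $\xi$, so differentiating (14) gives

$$\psi_G'(\theta_j^+)=u_j+\frac{\delta\psi_j''(\theta_j)}{L_j}\cdot\frac{\partial_jP(u)}{1+\delta P(u)}+O(\pi).$$

Applying $f_j$ yields (2) with $V_j=\delta\psi_j''/L_j$. Admissibility holds because $f_j'(0)=1$ implies $\psi_j''(0)=\psi_G''(0)$. The anchor does not occur in $P$.

The two new component means of $\xi$, weighted by $1-\pi^+$ and $\pi^+$, sum to zero. This proves the claim on component 1, with a constant that is the same at every step.

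The average log likelihood of component 1 alone is $\ell_0+O(\pi^2)$, since $\mathbb E_a\xi=0$. Expanding the logarithm of the mixture in $\pi$ gives the formula for $\ell$. □

### 6.3. Proof for Theorem 1

The map $f_v$ sends each of $[v_--v_*,-v_*]$ and $I_+$ into its own interior. It carries $[v_*,2v_*]$ into the interior of $I_+$ in a fixed number $t_0$ of steps. Choose $\delta$, and then $\pi_*>0$, so small that these facts and the invariance of $I_0$ also hold for EM while $\pi\le\pi_*$. Decrease $\pi_*$ so that the errors in Lemma 7 are small.

Take $\mathcal U$ and $\chi_0$ from Theorem 3. Start with $u\in\mathcal U$, with $u_0$ in the interior of $I_0$, with a sufficiently small weight $\pi^0>0$, and with component 1 within $\pi^0$ of $\mathcal N(0,I)$. These conditions allow a rational start. In the identity model they define an open set.

While $v\in I_-$, Lemma 7 and (15) give $\pi^+\le\pi/2$. Hence $|\chi_j(t)|\le\chi_02^{-t}$, and Theorem 3 applies. Up to $t_*\ge\exp_h(n)$ we have $\ell-\ell_0=O(2^{-t})$, which proves part 3.

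If $n\notin S$, then $v(t_*)\in[-2v_*,-v_*]$, so $v$ stays in $I_-$ forever. The weight tends to zero and $\ell_\infty=\ell_0$.

If $n\in S$, then $v$ enters $I_+$ within $t_0$ further steps. The weight grows by at most a fixed factor $C$ per step, so it is still below $\pi_*/C$ if $\pi^0$ is small. From then on it at least doubles at each step, until it lies in $[\pi_*/C,\pi_*]$. At that step $\mathcal G\ge4$, and Lemma 7 gives $\ell\ge\ell_0+\pi_*/C$. Monotonicity of EM proves part 2. □

## 7. Conclusion

In exact arithmetic, EM for two Gaussians can express every elementary predicate in its final likelihood, up to finitely many inputs. Any correct pruning rule with an elementary time budget must therefore leave some losing runs unpruned. The construction relies on exact moment identities in the data, and it says nothing about randomly perturbed data. We also leave open whether prediction from a single rational start is decidable at all.
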